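# A half-exponential law for the tuning of Monte Carlo constraint tree search in multi-agent path finding

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-agent path finding; Monte Carlo tree search; Non-asymptotic performance; Lower bounds; Adaptivity

## Abstract

Monte Carlo constraint tree search (MCCTS), due to He, Tang, Cai and Li, solves multi-agent path finding problems with an exploration parameter that depends on the node depth and the iteration budget $N$. Its average solution cost was claimed to converge at rate $\mathcal O(1/\sqrt N)$, with a constant singly exponential in the unknown tree depth. We show that the published parameters can fail to converge and that no retuning of this form gives such a constant. We then determine what tuning can achieve for the average cost, on binary constraint trees with depth at most $s$ and costs at most $2^s$. Let $h$ be an explicit function satisfying $h(h(x))=2^xh(x)$. One parameter schedule attains the constant $2^{17h(s)}$ for all $s\ge10$, while every schedule has constant at least $2^{h(s)/9}$ for infinitely many $s$. In the same sense, the optimal constant is singly exponential if $s$ is known, and doubly exponential if neither $s$ nor $N$ is known. The lower bounds hold on three-agent grid maps with a specified choice among equally short paths.

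## 1. Introduction

Multi-agent path finding (MAPF) asks for collision-free paths of minimum total cost for a team of agents on a graph. Conflict-based search (CBS) [2] solves it by branching on collisions, which produces a *constraint tree*. He, Tang, Cai and Li [1] proposed to explore this tree by Monte Carlo tree search (MCTS). Their algorithm, MCCTS, outputs a feasible solution $X_n$ at each iteration $n$. Their main theorem has the form

$$
\mathbb E\left[\frac1N\sum_{n=1}^N F(X_n)\right]-F_*\le\frac{C}{\sqrt N},\tag{1}
$$

where $F$ is the cost and $F_*$ is its optimal value. For binary trees of depth at most $L$ and costs at most $B$, the best constant stated there is $C=\mathcal O(B^54^L)$ [1, Eq. (23)].

The attraction of this statement is its adaptivity. The depth of a constraint tree is rarely known before the search, and MCCTS does not ask for it. At a node of depth $l$ it uses the exploration parameter

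$$
\alpha_l=\rho N^{\frac34-\frac{1.5^l}{2}},\tag{2}
$$

where $\rho>0$ is either arbitrary or chosen from $B$. This raises a question: over all choices of $\alpha_l$ as a function of $l$ and $N$, how small can $C$ be?

Existing lower bounds for the same selection rule are doubly exponential in the depth [3,4], but they fix $\alpha_l=1$. We show that tuning can beat them, although not by as much as [1] claims. The answer is governed by a function $h$ with

$$
h(h(x))=2^xh(x).
$$

It grows faster than every polynomial and more slowly than $2^{x^\epsilon}$ for every $\epsilon>0$. Our contributions, all for binary branching, are as follows.

- We give a three-agent grid instance on which MCCTS with (2) never outputs an optimal solution when $N>\rho^8$. This disproves Theorem 3 and Corollary 1 of [1].
- We determine the optimal constant in (1) over instances with $L\le s$ and $B\le2^s$. Table 1 gives the result in three settings. The middle row is our main result.
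- We show that no tuning based on $l$, $N$ and $B$ achieves $C=2^{\mathrm{poly}(L)}\mathrm{poly}(B,\log N)$.

**Table 1.** Bounds on the constant in (1), for $s\ge10$.

| $\alpha_l$ may depend on | Achieved by one tuning | Forced on every tuning |
|---|---|---|
| $l$, $N$ and $s$ | $2^{4s+1}$ | $2^{s/2-1}$ |
| $l$ and $N$ | $2^{17h(s)}$ | $2^{h(s)/9}$ for infinitely many $s$ |
| $l$ only | $2^{(s+3)2^s}$ | $2^{2^s/s^9}$ for infinitely many $s$ |

Section 2 defines the problem, Section 3 discusses earlier work, and Section 4 describes MCCTS. Section 5 constructs the hard instances. Section 6 states the optimal trade-offs, and Section 7 concludes. Proofs are in the appendices.

**Notations.** Logarithms are to base 2. The root of a tree has depth 0. A *run* is one execution of the algorithm, with all random outcomes fixed.

## 2. Problem definition

Each agent has a source and a goal in a graph. It traverses one edge per time step, with self-loops representing waiting, and it stays at its goal once its path ends. On a grid map, an agent may wait or move to a free cell among its four neighbors. Two agents have a *conflict* if they occupy the same vertex at the same time or exchange vertices in one step.

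A solution $X$ assigns a path to every agent and is *feasible* if it has no conflict. Its cost $F(X)$ is the sum of the durations of its paths. The *excess* of a feasible solution is the non-negative integer $F(X)-F_*$. For outputs $X_1,\dots,X_N$, define the regret

$$
\mathrm{Reg}_N=\sum_{n=1}^N\bigl(F(X_n)-F_*\bigr).
$$

Thus (1) says that $\mathbb E[\mathrm{Reg}_N]\le C\sqrt N$.

## 3. Related work

The closest lower bounds are those of Coquelin and Munos [3], corrected and extended by Orseau and Munos [4]. They use a chain of depth $L$ whose side leaves become worse with depth. For the selection rule studied here with $\alpha_l=1$, they obtain regret $2^{2^{L-\mathcal O(\log L)}}$. We borrow the shape of this chain, as well as the doubling and squaring inequalities between consecutive visit counts in [4]. Our lower bounds cover every depth-dependent and budget-dependent parameter choice, and we match them with upper bounds.

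Coquelin and Munos [3] also showed that a modified rule, with a bonus exponential in the remaining depth, has a singly exponential constant. It requires the depth as input. Our geometric parameters adapt that idea, and the first row of Table 1 is included as a baseline. Shah, Xie and Xu [5] proved an $\mathcal O(1/\sqrt N)$ rate for polynomial bonuses, with parameters computed backwards from a known depth.

Comparing an easy instance with a hard one is a standard way to prove a cost of adaptation; see Hadiji [6] for continuum-armed bandits. Functions whose second iterate is exponential, called half-exponential, also occur in circuit lower bounds [7]. We know of no earlier result in which such growth gives the optimal depth dependence of a tree search method.

Our grid maps are built on *target symmetry*, studied by Li et al. [8]. It occurs when one agent repeatedly collides with another that is parked at its goal.

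## 4. Preliminaries on MCCTS

A node of the constraint tree holds a set of constraints, each forbidding one agent a vertex or an edge at one time. The root has no constraints. A *planner* supplies a shortest path for each agent subject to the constraints.

If these paths have no conflict, the node is *terminal*. Otherwise it is *expanded* by choosing a conflict, possibly at random, and creating one child for each of the two agents involved. The child forbids that agent its part in the conflict, and is discarded if the agent then has no path. This is the case $K=2$ of [1]. Every feasible solution that satisfies the constraints of an expanded node satisfies those of one of its children.

Each node $u$ records its number of visits $T(u)$ and the mean cost $R(u)$ of the outputs of those visits. An iteration has three steps.

1. **Tree policy.** Start at the root, and descend while the current node is nonterminal and was visited in an earlier iteration. Choose an unvisited child if there is one. Otherwise, at depth $l$, choose a child $u$ minimizing
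$$
R(u)-\alpha_l\frac{n^{1/4}}{\sqrt{T(u)}},\tag{3}
$$
where $n$ is the total number of visits to the children.
2. **Evaluation.** If the descent ends at a terminal node, output its solution. Otherwise expand the node and output the result of a *simulation*, which is a feasible solution satisfying the node's constraints.
3. **Backup.** Update $T$ and $R$ along the path of the descent.

The *random simulation* [1, Algorithm 2] repeatedly picks a conflict, replans each of its two agents, and keeps the alternative with fewer conflicts. We use it with the exact planner.

An *instance* consists of a MAPF problem together with the planner, the conflict selection, the simulation and the tie-breaking rules.

**Definition 1** *(Bounded instance).* Let $L,B\ge1$. An instance is $(L,B)$-bounded if, in every run with any parameters, all simulations succeed, the tree has depth at most $L$, and all outputs cost at most $B$. It has *size* $s$ if it is $(s,2^s)$-bounded.

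These are the conditions under which [1] states its guarantee.

**Definition 2** *(Schedule).* A parameter vector is a sequence of non-negative reals $(\alpha_0,\alpha_1,\dots)$. A schedule $\alpha$ assigns a parameter vector to each budget $N$. It is *budget-free* if this vector does not depend on $N$. Its constant at size $s$ is

$$
C_\alpha(s)=\sup_{N\ge1}\ \sup_{\text{instances of size }s}\frac{\mathbb E[\mathrm{Reg}_N]}{\sqrt N}.
$$

No monotonicity or other regularity is required of a schedule.

## 5. From MAPF to combs

### 5.1. The hard instances

For $L\ge10$, put $D_L=2L(L+5)$. Note that $3D_L\le2^L$.

**Definition 3** *(Comb).* For $L\ge10$, an $L$-comb is an instance with the following constraint tree.

- The nonterminal nodes are $v_0,\dots,v_{L-1}$, where $v_0$ is the root. Each has exactly one conflict.
- The children of $v_j$ are $v_{j+1}$ and a terminal node $w_j$.
- The node $v_L$ is terminal and has excess 0.
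- The excess of $w_j$ is $d_j=2j+1$ for $j\le L-2$, and $d_{L-1}=D_L$.

The simulation is arbitrary.

The expensive last leaf is the change from the chain of [3,4]. It cancels the benefit of good simulations, and it penalizes too much exploration at the bottom of the tree.

**Proposition 1.** *For every $L\ge10$, there are a grid map with three agents and a planner that form an $L$-comb. With the random simulation, this instance, denoted $G_L$, is $(L,3D_L)$-bounded and hence has size $L$. For $j\le L-2$, its simulation at $v_j$ returns the solution of $w_j$.*

**Proof.** See Appendix A.

```
.  .  .  .  .  .  .  .  z3 a3
.                    .  .
.                       .
.                       .
a1 .  .  z2 .  .  .  .  z1
         a2
```

**Fig. 1.** The map of $G_L$, not to scale. Only the marked cells are free. Agent $i$ travels from $a_i$ to $z_i$.

**Remark 1** *(Combs without ties).* The grid construction specifies which shortest paths the planner returns. On directed graphs without waiting, which [1] allows, this is unnecessary.

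Give one agent internally disjoint routes $P_0,\dots,P_L$, where $P_j$ has $j+2$ edges. For each $j<L$, add an agent with its own source and goal and with two routes. One has two edges and passes through the first interior vertex of $P_j$. The other is private and has $2+L-j+d_j$ edges. All constrained shortest paths are unique. At $v_j$ the first agent uses $P_j$, and replanning its opponent costs $d_j$ more than the solution at $v_L$. Hence every planner gives an $L$-comb.

### 5.2. Two necessary conditions

The first lemma says what is needed to make any progress on a comb.

**Lemma 1.** *If a run on an $L$-comb has $\mathrm{Reg}_N<N-L-1$, then there are integers $N>t_0>\dots>t_{L-1}\ge2$ such that*

$$
t_j\ge2t_{j+1},\qquad t_{j+1}^2\le\alpha_j^4t_j\qquad(0\le j\le L-2),\tag{4}
$$

$$
\alpha_{L-1}^4\le D_L^4\,t_{L-1}.\tag{5}
$$

The second says that a small constant limits exploration at every level.

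**Lemma 2.** *Let $C\ge1$ and $N\ge\max\{64C^2,3(L+1)\}$. If a run on an $L$-comb has $\mathrm{Reg}_N\le C\sqrt N$, then $\alpha_j^4\le32D_L^4C^2$ for all $j<L$.*

**Proof.** See Appendix B for both lemmas.

**Remark 2** *(Simulation quality).* Both lemmas hold for every simulation, including one that always returns a best solution satisfying its constraints.

### 5.3. An example: the published schedule

**Theorem 1.** *Let $\rho>0$ and $N>\rho^8$, and use the parameters (2). Every run on a $10$-comb has $\mathrm{Reg}_N\ge N-11$. Every run on $G_{10}$ satisfies*

$$
\min_{1\le n\le N}F(X_n)\ge F_*+1.
$$

**Proof.** See Appendix C.

**Remark 3** *(The gap in [1]).* Theorem 3 and Corollary 1 of [1] imply convergence on $G_{10}$ as $N\to\infty$, so neither holds as stated. One step that fails is inequality (B.2) of that paper, which bounds the second moment of the number of selections of a suboptimal action. With constant rewards, its right-hand side vanishes as $\alpha\to0$. Its left-hand side is at least 1 once every action has been tried. The experiments in [1] use $\alpha_l=0.9^l$, and Theorem 1 does not concern them.

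## 6. The optimal tuning of MCCTS

### 6.1. Motivation for the schedule

Large parameters near the root waste iterations on shallow instances. Small parameters avoid this waste, but by (4), each such level can reduce the number of visits to about its square root. After $k$ such levels, about $N^{2^{-k}}$ visits remain. This suffices for a thorough search to depth $M$ when $M2^k$ is at most a small multiple of $\log N$.

We therefore explore little in the first $k$ levels, and then switch to large, geometrically decreasing parameters:

$$
\alpha_l=\begin{cases}2^M(2^{M-l}-2),&k\le l<M,\\[2pt]1,&\text{otherwise.}\end{cases}\tag{6}
$$

Suppose we want a constant of about $2^{h(s)}$ at every size $s$. Instances just deeper than $k$ pay for the large parameters, which suggests $h(k)\approx M$. Instances beyond the reach of the search pay $\sqrt N$, which suggests $h(M)\approx M2^k$. Together these give $h(h(k))\approx2^kh(k)$. The next two subsections make this precise and show that no other shape of schedule does better.

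### 6.2. The trade-off at a fixed budget

**Theorem 2.** *Let $N\ge2$ and $M\ge10$ be integers, and put $\lambda=\log\bigl((\log N)/M\bigr)$.*

*(a) Let $k$ be an integer with $0\le k\le\min\{M,\lambda-5\}$. With the parameters (6), every run on an instance of size $s\le M$ satisfies*

$$
\mathrm{Reg}_N\le\begin{cases}2^{s+1}\sqrt N,&s\le k,\\ 2^{4M+2}\sqrt N,&k<s\le M.\end{cases}
$$

*(b) Suppose a parameter vector gives $\mathrm{Reg}_N<N-M-1$ in some run on an $M$-comb. Let $l$ be an integer with $\max\{10,\lambda+1\}\le l\le M/22$. With the same vector, every run on an $l$-comb satisfies*

$$
\mathrm{Reg}_N>2^{M/8}\sqrt N.
$$

**Proof.** See Appendix D.

**Remark 4** *(Location of the threshold).* In the stated ranges, the ability to handle depth $M$ imposes a factor $2^{\Theta(M)}$ on much shallower instances. Sizes up to $\lambda-5$ can be protected from this factor, while sizes from $\lambda+1$ onwards cannot.

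### 6.3. Main theoretical results

**Definition 4** *(The function $h$).* Set $h(x)=2x$ for $1\le x\le2$, and

$$
h(y)=y\,2^{h^{-1}(y)}\qquad(y\ge2).\tag{7}
$$

To see that this is well defined, let $x_0=1$, $x_1=2$ and $x_{i+2}=2^{x_i}x_{i+1}$. By induction, $h$ maps $[x_i,x_{i+1}]$ continuously and strictly increasingly onto $[x_{i+1},x_{i+2}]$. The sequence begins

$$
1,\ 2,\ 4,\ 16,\ 256,\ 2^{24},\ 2^{280},\ \dots
$$

We have $h(x)\ge2x$ and $h(h(x))=2^xh(x)$.

The growth of $h$ follows from (7). First, $h(y)/y\to\infty$, so $h^{-1}(y)=o(y)$ and $\log h(y)=o(y)$. Hence $h^{-1}(y)/\log y\to\infty$, so $h$ is superpolynomial. This in turn gives $h^{-1}(y)=y^{o(1)}$ and $\log h(y)=y^{o(1)}$.

**Theorem 3.** *Consider MCCTS with binary branching.*

*(a) **Known depth and cost bound.** With $\alpha_l=B(2^{L-l}-2)$ for $l<L$, every run on an $(L,B)$-bounded instance satisfies $\mathrm{Reg}_N\le2B^24^L\sqrt N$. With any parameters, every run on an $L$-comb with $N=2^L$ satisfies $\mathrm{Reg}_N\ge2^{L/2-1}\sqrt N$.*

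*(b) **Known budget.** There is a schedule with*

$$
C_\alpha(s)\le2^{17h(s)}\qquad\text{for all }s\ge10.
$$

*For every schedule and every integer $l\ge256$, at least one $s\in\{l,\lfloor h(l)\rfloor\}$ satisfies*

$$
C_\alpha(s)\ge2^{h(s)/9}.
$$

*(c) **Neither known.** The schedule $\alpha_l\equiv1$ has $C_\alpha(s)\le2^{(s+3)2^s}$. Every budget-free schedule has $C_\alpha(s)\ge2^{2^s/s^9}$ for infinitely many $s$.*

**Proof.** See Appendix E.

**Remark 5** *(Why two sizes appear).* By part (a), a schedule designed for one prescribed size is singly exponential at that size. The cost of adaptation can therefore only be seen by comparing sizes.

The bound $\mathcal O(B^54^L/\sqrt N)$ in [1] allows the parameters to depend on $B$. Neither this information nor extra logarithmic factors can restore it.

**Corollary 1.** *There are no constant $\kappa\ge1$ and parameters $\alpha_l(N,B)$ such that*

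$$
\mathbb E[\mathrm{Reg}_N]\le\kappa\,2^{L^\kappa}(B\log N)^\kappa\sqrt N
$$

*for all $L$ and $B$, all $(L,B)$-bounded instances, and all $N\ge2$.*

**Proof.** See Appendix F.

## 7. Concluding remark

With binary branching, MCCTS can attain the rate $\mathcal O(1/\sqrt N)$ without knowing the depth or the cost bound. The logarithm of the best constant grows half-exponentially in the sense of Theorem 3(b). Knowledge of the budget is what separates this from doubly exponential behavior. The schedule that attains the optimum explores little near the root and most strongly at an intermediate depth.

The optimality results concern the average cost in (1), under rule (3) with parameters fixed during a run. They are not lower bounds for MAPF itself, since CBS solves an $L$-comb after $L$ expansions. They also leave aside variants that prune solved subtrees, change parameters during a run, or aim only at the best output. It would be interesting to know whether the same law holds for noisy rewards and for minimax trees.

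## Appendix A. Proof of Proposition 1

Put $p=\lfloor(L-1)/2\rfloor$, $q=D_L-p$ and $b=2p+1$. Then $p\ge4$ and $L-2\le2p\le L-1$. The free cells are the integer points on the boundary of $[0,q]\times[0,p]$, together with $(q-1,p-1)$, $(b,-1)$ and $(q+1,p)$. The sources and goals are

$$
a_1=(0,0),\ z_1=(q,0);\qquad a_2=(b,-1),\ z_2=(b,0);\qquad a_3=(q+1,p),\ z_3=(q,p).
$$

Without constraints, agents 2 and 3 enter their goals at time 1. If either is forbidden its goal at a time $t\ge1$, its cost is at least $t+1$. The planner then lets it wait at its source and enter its goal at time $t+1$.

A path of agent 1 avoiding $z_2$ costs at least $q+2p$. Two paths attain this cost, both along the top row. One passes through $z_3$ at time $q+p=D_L$, and the other passes through $(q-1,p-1)$.

For $0\le j\le L-1$, let $v_j$ forbid agent 1 the cell $z_2$ at times $b,\dots,b+j-1$. A path through $z_2$ then costs at least $q+j$. This is attained by waiting $j$ steps at the source and following the bottom row.

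For $j\le L-2$, this path is shortest because $j\le2p$, and the planner returns it. The only conflict is with agent 2, at $z_2$ at time $b+j$. Constraining agent 1 gives $v_{j+1}$. Constraining agent 2 gives a terminal node $w_j$ of cost

$$
(q+j)+(b+j+1)+1=(q+2p+2)+(2j+1).
$$

At $v_{L-1}$, the two top paths are shortest because $2p\le L-1$. The planner returns the one through $z_3$, whose only conflict is with agent 3 at time $D_L$. Constraining agent 3 gives a terminal node $w_{L-1}$ of cost $(q+2p+2)+D_L$. When agent 1 is constrained, the planner returns the other top path. This gives a terminal node $v_L$ of cost $q+2p+2$.

Every feasible solution satisfies the constraints of some terminal node and costs at least as much as that node. Hence $F_*=q+2p+2$, and the instance is an $L$-comb.

At $v_j$ with $j\le L-2$, the random simulation compares an alternative with one conflict against an alternative with none. It therefore returns the solution of $w_j$. At $v_{L-1}$, it returns the solution of one of the two children. All outputs cost at most $2D_L+p+2\le3D_L$. ∎

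## Appendix B. Proofs of Lemmas 1 and 2

Write $D=D_L$ and $e(u)=R(u)-F_*$. At most $L$ iterations end at nonterminal nodes, one at each.

Consider an iteration that ends at $v_L$ when $v_L$ has already been visited. Every $w_j$ must have been visited too, since unvisited children have priority. Thus (3) selects $v_{j+1}$ at every $v_j$. Just before this iteration, with $n_j=T(v_{j+1})+T(w_j)$, we have

$$
e(v_{j+1})-d_j\le\alpha_jn_j^{1/4}\left(\frac1{\sqrt{T(v_{j+1})}}-\frac1{\sqrt{T(w_j)}}\right)\qquad(0\le j<L).\tag{B.1}
$$

**Proof of Lemma 1.** Let $y$ denote the current value of $T(w_{L-1})$. Call an iteration *decisive* if it ends at $v_L$ and starts with $y\ge1$ and $T(v_L)\ge4y$. Until the first decisive iteration, one of two cases holds.

*Case 1: $y=0$ and $T(v_L)\le1$.* All but at most $L+1$ of the iterations so far ended at some $w_j$, and each of those had excess at least 1.

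*Case 2: $y\ge1$ and $T(v_L)\le4y$.* We claim that

$$
e(v_j)\ge2j+1\qquad(0\le j<L).\tag{B.2}
$$

Visits through $v_j$ that end at $w_i$ with $j\le i\le L-2$ have excess at least $2j+1$. The other visits number at most $L+5y\le(L+5)y$ and have total excess at least $Dy$. Their mean excess is therefore at least $2L$. This proves (B.2).

If no iteration is decisive, either case gives $\mathrm{Reg}_N\ge N-L-1$. So a decisive iteration exists. Let $t_j=T(v_j)$ just before the first one. At that moment Case 2 holds, and

$$
t_L=4y,\qquad t_{L-1}=5y+1,\qquad t_0<N.
$$

For $j\le L-2$, the left-hand side of (B.1) is at least 2, by (B.2). Hence $T(w_j)>t_{j+1}$, so $t_j\ge2t_{j+1}$. Dropping the negative term in (B.1) and using $n_j\le t_j$ gives $t_{j+1}^2\le\alpha_j^4t_j$. This proves (4).

For $j=L-1$, inequality (B.1) reads

$$
\frac{\alpha_{L-1}(5y)^{1/4}}{2\sqrt y}\le D.
$$

Thus $\alpha_{L-1}^4\le\frac{16}5D^4y\le D^4t_{L-1}$, which is (5). ∎

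**Proof of Lemma 2.** Put $Q=C\sqrt N\le N/8$. At most $Q$ iterations end at the nodes $w_j$, so at least $N-Q-L\ge N/2+1$ end at $v_L$. Just before the last of these, every $j<L$ satisfies

$$
n_j\ge T(v_{j+1})\ge N/2\ge4Q\ge4T(w_j).
$$

The left-hand side of (B.1) is at least $-D$. The right-hand side is at most $-\alpha_j(N/2)^{1/4}/(2\sqrt Q)$. Therefore $\alpha_j^4\le32D^4Q^2/N=32D^4C^2$. ∎

## Appendix C. Proof of Theorem 1

Equation (2) gives $\alpha_2=\rho N^{-3/8}$, so $\alpha_2^4N<1$. If $\mathrm{Reg}_N<N-11$, Lemma 1 would give $1\le t_3^2\le\alpha_2^4t_2<1$. This proves the first statement.

On $G_{10}$, the first visit to $v_3$ has excess 7, while $w_2$ has excess 5. Both bonuses in (3) at $v_2$ are at most $\alpha_2N^{1/4}<1$. Hence $v_3$ is never visited twice. Every output is the solution of one of $w_0,\dots,w_3$, and none of these is optimal. ∎

## Appendix D. Proof of Theorem 2

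Part A develops upper bounds that are also used in Appendix E. Parts B and C prove the two statements.

### Part A: bounds for an arbitrary run

Fix a run with outputs of cost at most $B\ge1$. For a node $v$, let $E_v(t)$ be the total excess of its first $t$ visits. Here $t$ ranges up to the final number of visits to $v$.

Call a node *good* if some optimal solution satisfies its constraints, and *bad* otherwise. The root is good, and every expanded good node has a good child. A good terminal node has excess 0, since its paths are individually shortest. Every visit through a bad node has excess at least 1, since the output satisfies that node's constraints.

Let $\tau\ge0$. Call an expanded good node of depth $l$ *$\tau$-safe* if it has a good child $u$ such that

$$
E_u(y)\le\alpha_ln^{1/4}\sqrt y\qquad\text{whenever }y\ge1\text{ and }n\ge\max\{y,\tau\}.
$$

**Lemma 3.** *Suppose $v$ is $\tau$-safe, with child $u$ as above and another child $w$. Among the first $t$ visits to $v$, those entering $w$ have total excess at most $B(\tau+1)+\alpha_lt^{3/4}$. If $w$ is bad, this total is also at most $B(\tau+1)+\alpha_l^2\sqrt t$.*

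**Proof.** Consider the last such visit, if there is one. Just before it, let $y=T(w)$ and $n=T(u)+T(w)\le t$. If $y=0$ or $n<\tau$, then $y\le\tau$ and the total is at most $B(\tau+1)$.

Otherwise $w$ was selected by (3). Safety says that the value of (3) at $u$ is at most $F_*$. The same then holds at $w$, so

$$
E_w(y)\le\alpha_ln^{1/4}\sqrt y\le\alpha_lt^{3/4}.
$$

If $w$ is bad, then $y\le E_w(y)$, and the first inequality gives $E_w(y)\le\alpha_l^2\sqrt t$. The last visit adds at most $B$. ∎

A visit through a good node $v$ can have positive excess only by ending in a simulation at a good node or by entering a bad child of a good node. Each good node has at most one simulation and at most one bad child. Suppose every expanded good node $x$ in the subtree of $v$ is $\tau_x$-safe. Summing Lemma 3 over these nodes gives

$$
E_v(t)\le\sum_x\left(B(\tau_x+2)+\alpha_{\mathrm{depth}(x)}^2\sqrt t\right).\tag{D.1}
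$$

**Lemma 4.** *Suppose the instance is $(M,B)$-bounded and $\alpha_l=B(2^{M-l}-2)$ for $k\le l<M$. Then all expanded good nodes of depth at least $k$ are $0$-safe. For $t\ge1$, their terms in (D.1) sum to at most $2B^24^M\sqrt t$.*

**Proof.** Put $c_l=B(2^{M-l}-2)$ for $l<M$, so that $c_{l-1}=2c_l+2B$. We show by downward induction that good nodes of depth $l\in[k,M]$ satisfy $E_v(t)\le c_{l-1}t^{3/4}$.

This is clear for terminal or unvisited nodes, and these include all nodes of depth $M$. For an expanded node, the induction hypothesis at a good child shows that the node is $0$-safe. Adding its simulation, that child, and the other child if present, Lemma 3 gives

$$
E_v(t)\le B+c_lt^{3/4}+\bigl(B+c_lt^{3/4}\bigr)\le c_{l-1}t^{3/4}\qquad(t\ge1).
$$

There are at most $2^l$ nodes of depth $l$, and $2B+c_l^2\le B^24^{M-l}$ for $l<M$. The required sum is thus at most $\sum_{l\ge0}2^lB^24^{M-l}\sqrt t=2B^24^M\sqrt t$. ∎

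**Lemma 5.** *Suppose $\alpha_l=1$, and all good nodes of depth $l+1$ satisfy $E_u(t)\le\Gamma\sqrt t$, where $\Gamma\ge1$. Then expanded good nodes of depth $l$ are $\Gamma^4$-safe, and all good nodes of depth $l$ satisfy $E_v(t)\le5B\Gamma^2\sqrt t$.*

**Proof.** Safety is immediate from the definition. For the second claim we may assume that $v$ is expanded. If $t\le\Gamma^4$, then $E_v(t)\le Bt\le B\Gamma^2\sqrt t$.

Let $t>\Gamma^4$. The simulation and one good child contribute at most $B+\Gamma\sqrt t\le2B\Gamma^2\sqrt t$. The other child contributes at most $\Gamma\sqrt t$ if it is good. If it is bad, Lemma 3 bounds its contribution by $B(\Gamma^4+1)+\sqrt t\le3B\Gamma^2\sqrt t$. ∎

### Part B: proof of (a)

Take $B=2^M$. By Lemma 4 and (D.1), good nodes of depth $k$ satisfy $E_v(t)\le\Gamma_k\sqrt t$ with $\Gamma_k=2^{4M+1}$. For $l<k$, define $\Gamma_l=5B\Gamma_{l+1}^2$. Then

$$
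5B\Gamma_l=(5B\Gamma_k)^{2^{k-l}}\le2^{6M2^{k-l}}\qquad(0\le l\le k).
$$

By Lemma 5, expanded good nodes of depth $l<k$ are $\tau$-safe with $\tau=\Gamma_{l+1}^4$. The assumption $k\le\lambda-5$ means that $\log N\ge32M2^k$. Therefore

$$
B(\tau+2)\le(5B\Gamma_{l+1})^4\le2^{12M2^k}\le\sqrt N.
$$

Apply (D.1) at the root with $t=N$. There are fewer than $2^s$ expanded nodes, and each node of depth less than $k$ contributes at most $2\sqrt N$. If $s\le k$, there are no other terms. Otherwise the remaining terms sum to at most $2^{4M+1}\sqrt N$, by Lemma 4. Both bounds follow.

### Part C: proof of (b)

Apply Lemma 1 to the run on the $M$-comb. The first inequality in (4) gives $t_j\ge2^{M-j}$, and in particular $N>2^M$.

Suppose some run on an $l$-comb has regret at most $2^{M/8}\sqrt N$. Lemma 2 applies with $C=2^{M/8}$ and gives

$$
\alpha_j^4\le A:=32D_l^4\,2^{M/4}\qquad(j<l).
$$

Since $D_l\le2^l$ and $M\ge22l\ge20l+20$, we have $2^lA\le2^{5l+5+M/4}\le2^{M/2}$. Hence $t_l/A\ge2^{M/2}$.

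The second inequality in (4) gives $t_j/A\ge(t_{j+1}/A)^2$ for $j<l$. Iterating, and using $A\ge1$ and $l\ge\lambda+1$, we obtain

$$
N>t_0\ge A\,(t_l/A)^{2^l}\ge2^{M2^{l-1}}\ge2^{M2^\lambda}=N.
$$

This is a contradiction. ∎

## Appendix E. Proof of Theorem 3

**Proof of (a).** The upper bound is (D.1) and Lemma 4 with $k=0$ and $M=L$. The conclusion of Lemma 1 implies $N>2^L$. So at $N=2^L$, every run on an $L$-comb has

$$
\mathrm{Reg}_N\ge N-L-1\ge N/2=2^{L/2-1}\sqrt N.
$$

**Proof of the upper bound in (b).** Given $N$, let $M$ be the largest integer with $M\ge10$ and $32h(M)\le\log N$. Use (6) with $k=\lfloor h^{-1}(M)\rfloor$. If there is no such $M$, use $\alpha_l\equiv1$.

When $M$ exists, we have $k\le M$, and (7) gives $M2^k\le h(M)\le(\log N)/32$. Thus Theorem 2(a) applies. Consider an instance of size $s\ge10$.

- If $s\le k$, then $\mathrm{Reg}_N/\sqrt N\le2^{s+1}$.
- If $k<s\le M$, then $M<h(s)$, so $\mathrm{Reg}_N/\sqrt N\le2^{4h(s)+2}$.
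- If $s>M$, or $M$ does not exist, then $\log N<32h(s)$. Every excess is at most $2^s$, so $\mathrm{Reg}_N/\sqrt N\le2^s\sqrt N\le2^{s+16h(s)}$.

Each bound is at most $2^{17h(s)}$.

**Proof of the lower bound in (b).** Put $M=\lfloor h(l)\rfloor$ and $N=2^{M2^{l-1}}$, so that $\lambda+1=l$. Since $l\ge256=h(16)$, equation (7) gives $M\ge2^{16}l\ge22l$. Use the parameter vector that the schedule assigns to $N$.

If some run on $G_M$ has $\mathrm{Reg}_N<N-M-1$, then Theorem 2(b), applied to $G_l$, gives

$$
C_\alpha(l)\ge2^{M/8}\ge2^{h(l)/9}.
$$

Otherwise every run on $G_M$ has regret at least $N/2$, so $C_\alpha(M)\ge\sqrt N/2$. Since $h(l)/2\le M\le h(l)$,

$$
\log C_\alpha(M)\ge M2^{l-2}-1\ge\frac{h(h(l))}{8}-1\ge\frac{h(M)}9.
$$

**Proof of the upper bound in (c).** Take $B=2^s$. Good nodes of depth $s$ have $E_v\equiv0$. Start from $\Gamma_s=1$ and apply Lemma 5 at each level. The resulting constant at the root satisfies $5B\Gamma_0=(5B)^{2^s}\le2^{(s+3)2^s}$.

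**Proof of the lower bound in (c).** Suppose a budget-free schedule has $C_\alpha(L)<2^{2^L/L^9}$ for all large $L$. Define

$$
\beta_i=\log\max\{1,\alpha_i^4\},\qquad\mu_0=0,\qquad\mu_{i+1}=\frac{\mu_i+\beta_i}2.
$$

For large $L$, put $k=\lceil4\log D_L\rceil+2$, $j=L-1-k$ and $N=2^{2^j}$. Then

$$
2^j\ge\frac{2^L}{16D_L^4}=\Omega(2^L/L^8),
$$

so $C_\alpha(L)<\sqrt N/2$ once $L$ is large. Some run on $G_L$ therefore has $\mathrm{Reg}_N<N/2\le N-L-1$, and Lemma 1 applies.

The second inequality in (4) gives $\log t_{i+1}\le(\log t_i+\beta_i)/2$. By induction,

$$
\log t_j\le\mu_j+2^{-j}\log N=\mu_j+1.
$$

The first inequality in (4) then gives $\log t_{L-1}\le\mu_j+1-k$. Combining this with (5), we find that for all large $L$,

$$
\beta_{L-1}\le\mu_j-1,\qquad\text{where }j=L-\mathcal O(\log L)\text{ and }j\le L-1.\tag{E.1}
$$

Since $\mu_j\le\max_{i<j}\beta_i$, inequality (E.1) shows that the sequence $(\beta_i)$ eventually sets no new maximum. It is therefore bounded. Let $\beta^*$ be its limit superior. The recursion for $\mu_i$ gives $\limsup_i\mu_i\le\beta^*$. Letting $L\to\infty$ in (E.1) now gives $\beta^*\le\beta^*-1$, a contradiction. ∎

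## Appendix F. Proof of Corollary 1

Suppose such parameters exist. For large $M$, put

$$
l=\lfloor M^{1/(2\kappa)}\rfloor,\qquad B=3D_M,\qquad N=2^{M2^{l-1}}.
$$

Then $10\le l\le M/22$ and $\lambda+1=l$. The instances $G_M$ and $G_l$ are $(M,B)$-bounded and $(l,B)$-bounded, respectively. The assumed guarantee therefore applies to both with the same parameter vector.

On $G_M$, the guaranteed factor in front of $\sqrt N$ is $2^{\mathcal O(M^\kappa)}$. This is smaller than $\sqrt N/2$, because $2^l$ is superpolynomial in $M$. Hence some run on $G_M$ has regret below $N-M-1$. By Theorem 2(b), every run on $G_l$ has regret above $2^{M/8}\sqrt N$.

On $G_l$, however, the guaranteed factor is at most $\kappa\,2^{\sqrt M}(BM2^l)^\kappa=2^{\mathcal O(\sqrt M)}$. This is a contradiction for large $M$. ∎
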